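# Learning Driving Behaviors in the Wrong Simulator: Tight Transfer Bounds for Adversarial Imitation with Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Driving policies are often trained by adversarial imitation in simulators that replay logged traffic. Real traffic reacts to the vehicle, and the demonstrator used signals that the logs omit. We determine, up to absolute constants, what fooling the discriminator in such a simulator guarantees on the road. Let $H\ge2$ be the effective horizon, and let the discriminator measure total variation on windows of $k\le H$ state-action pairs. Suppose one policy has loss at most $\varepsilon\le k/H$ in an arbitrary simulator, and another policy with the same inputs has loss at most $\varepsilon$ in the real world. For every reward in $[0,1]$, latent or not, their normalized real returns differ by

$$O\Big(\frac{H\varepsilon}{k}\min\Big\{k,\ \ln\frac{ek}{H\varepsilon}\Big\}\Big).$$

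Nothing is assumed about the accuracy of the simulator or about the causal diagram, and log replay attains this order. The logarithmic bound extends to fleets. For finite policy classes, we give an estimator that achieves the same order from demonstrations alone, up to sampling error. No method based only on demonstrations has a better worst case. When policies and rewards may read the whole recorded history, this identifies the optimal approximation factor of offline imitation in total variation as $\Theta(\min\{H,\ln(e/\varepsilon)\})$, with or without confounders.

## 1 Introduction

Behavioral cloning can multiply a per-step error by the horizon (Ross and Bagnell 2010). Adversarial Imitation Learning (AIL) avoids this by running the policy and training it to fool a discriminator (Ho and Ermon 2016; Xu, Li, and Yu 2020). That guarantee needs rollouts in the real environment. In driving, the rollouts usually take place among vehicles that follow their recorded trajectories (Kuefler et al. 2017), or among other imitators (Bhattacharyya et al. 2018). The simulation lemma (Kearns and Singh 2002) charges for the error of such a simulator. With unobserved confounders, however, the logs do not identify that error.

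Causal imitation learning uses a diagram to decide when a confounded expert can be matched (Zhang, Kumor, and Bareinboim 2020; Kumor, Zhang, and Bareinboim 2021). Ruan and Di (2022) brought this approach to discounted driving problems. They read a converged discriminator as evidence that the expert's performance has been matched, train on replayed highway traffic, and ask whether more temporal information helps. Later causal methods also start from a known diagram (Ruan et al. 2023; Tagor, Li, and Bareinboim 2026). These results do not say what convergence means when the simulator is wrong.

The closest quantitative results concern whole trajectories and Hellinger distance. The Pythagorean lemma for communication protocols (Bar-Yossef et al. 2004) controls the effect of exchanging one of two interacting parties. Foster, Block, and Misra (2024) prove horizon-free guarantees for cloning. Rohatgi et al. (2025) obtain a constant Hellinger approximation factor under misspecification, using $\rho$-estimators (Baraud, Birgé, and Sart 2017). The worst-case difference in return is a total variation distance, and in that metric these results turn an error $\varepsilon$ into $O(\sqrt\varepsilon)$. We show that the correct horizon-free order is $\varepsilon\ln(1/\varepsilon)$, and we find the dependence on the window length.

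A small example shows that replay can mislead even without confounding.

**Example 1.** At time $0$ the expert merges ($A_0=1$) with probability $1/3$. The follower yields exactly when the ego vehicle merges ($Y_1=A_0$). Every later state shows $(A_0,Y_1)$, and no further choice is made. Let the imitator merge with probability $\theta$. In replay, $Y_1$ is independent of the imitator's action. With discount $\gamma$, the total variation between the occupancy measures is

$$(1-\gamma)\,|\theta-\tfrac13|+\gamma\,\tfrac{1+\theta}{3}.$$

For $\gamma>3/4$ the minimizer is $\theta=0$. The imitator never merges, although $\theta=1/3$ is perfect on the road.

This raises two questions: what does a small simulated loss certify, and what can be done when that loss cannot be made small? Our contributions are:

- We prove a transfer bound for arbitrary simulators and confounders, and show that log replay attains it. The comparison is with any policy that fools the discriminator in the real world.
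- We extend the logarithmic bound to fleets, and give a Wasserstein version for policies with a Lipschitz log-likelihood ratio.
- We give a simulator-free estimator for finite policy classes. Its error due to confounding and misspecification has optimal order among all methods that use only logs.

Section 2 states the problem. Section 3 gives the causal template behind the lower bounds. Section 4 contains the transfer theorems, and Section 5 the estimator. The paper is theoretical and reports no experiments.

## 2 Imitation Learning in a Wrong Simulator

**Conventions:** Throughout, $\gamma\in[1/2,1)$, $H=1/(1-\gamma)$, and $k$ is an integer with $1\le k\le H$. Spaces are standard Borel, and $\mathrm{TV}(P,Q)=\sup_\Omega|P(\Omega)-Q(\Omega)|$. The letters $C,c$ denote positive absolute constants. All proofs are in the appendix.

### 2.1 Preliminaries on Imitation Learning

**Policies:** The recorded state $S_t$ is everything that the imitator feeds to its policy. It may be the two-step causal state of Ruan and Di (2022), or the whole recorded history. A *policy* is a conditional density $\pi(a\mid s)$ with respect to a fixed $\sigma$-finite measure on actions. A *strategy* is more general: it may use all past states and actions, and private randomness.

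**Occupancy measure:** The window $Z_t$ is the sequence of pairs $(S_u,A_u)$ with $\max(0,t-k+1)\le u\le t$. The occupancy measure of a process is

$$\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(Z_t).$$

### 2.2 Preliminaries on Causality

**Environments:** An environment $M$ has a hidden state $X_t$, an initial law, and a transition kernel from $(X_t,A_t)$ to $X_{t+1}$. The state $S_t$ is a function of $X_t$, and the reward $R_t\in[0,1]$ is a function of $(X_t,A_t)$. Under $\mathrm{do}(\pi)$, the action is drawn from $\pi(\cdot\mid S_t)$ with fresh randomness. This gives an occupancy measure $\rho_{M,\pi}$ and a return

$$J_M(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[R_t\mid \mathrm{do}(\pi)].$$

**Worlds:** A world is a real environment $M$ together with an expert who draws $A_t$ from an arbitrary kernel of $X_t$. The hidden state can hold vehicle lights, road conditions, driver type and memory. Hence any pattern of unobserved confounding is allowed. We write $\rho_E$ and $J_E$ for the expert's occupancy measure and return.

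**Simulators:** A simulator $\hat M$ is any environment with the same state and action spaces. *Log replay* is a special case. Suppose the logs contain the moves $Y_t$ of the surrounding traffic, and $S_t=F(S_{t-1},A_{t-1},Y_t)$ for known kinematics $F$. Replay draws $(S_0,Y_1,Y_2,\dots)$ from the law of the logs and applies $F$ to the imitator's actions.

### 2.3 Problem Formulation

The *loss* of $\pi$ in an environment $M'$ is the advantage of the best bounded discriminator:

$$\ell_{M'}(\pi)=\sup_{0\le D\le1}\big(\mathbb E_{\rho_E}D-\mathbb E_{\rho_{M',\pi}}D\big)=\mathrm{TV}(\rho_E,\rho_{M',\pi}).\tag{1}$$

AIL on the road would seek a policy $\pi^*$ with small $\ell_M(\pi^*)$. AIL in a simulator finds a policy $\pi$ with small $\ell_{\hat M}(\pi)$. The transfer problem is to *bound $|J_M(\pi)-J_M(\pi^*)|$ from these two losses alone.*

If the reward is a function of the window, then $|J_M(\pi^*)-J_E|\le\ell_M(\pi^*)$, so such a bound also compares $\pi$ with the expert. For a latent reward, whether $\pi^*$ attains $J_E$ is the separate question that graphical criteria address.

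The answer involves two functions:

$$\Phi(x)=\int_0^1\min\{1,x/u\}\,du,\qquad \psi(\varepsilon)=\min\{H\varepsilon,\ \Phi(H\varepsilon/k)\}.\tag{2}$$

Thus $\Phi(x)=x\ln(e/x)$ for $0<x\le1$, and $\Phi(x)=1$ for $x\ge1$.

## 3 Causal Template for Reaction and Anticipation

Suppose an expert's action predicts what another vehicle does next. That vehicle may have reacted to the expert, or the expert may have seen an unrecorded signal. Our template makes this ambiguity costly.

The ego vehicle and a follower negotiate a merge for $r$ rounds. They alternately play bits $\xi_0,\dots,\xi_{2r-1}$, where $1$ means pressing on and $0$ means giving way. The ego vehicle plays the even indices.

Put $\eta=4^{-r}$ and let $P_0$ be the uniform law on these transcripts. Let $P_1$ agree with $P_0$ except that

$$P_1(1,1,\dots,1)=\tfrac32\eta,\qquad P_1(0,1,\dots,1)=\tfrac12\eta.$$

The policy $\pi_0$ plays fair coins. The policy $\pi_1$ draws each ego bit from its $P_1$-conditional law given the earlier bits. Table 1 lists two explanations of $P_1$.

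| World | Follower | Expert |
|---|---|---|
| Reaction | Draws each bit from $P_1$ given the earlier bits | Follows $\pi_1$ |
| Anticipation | Plays fair bits fixed in advance | Sees all the follower's bits, and draws the ego bits from $P_1$ given them |

Table 1: Two worlds with the same logs.

For odd $j$, let $E_j$ be the event that the first zero is $\xi_j$. Their union $E$ is the event that the follower gives way first.

**Proposition 1.** *For a strategy $\sigma$, let $Q_0$ and $Q_1$ be the laws of the transcript in the anticipation and reaction worlds, respectively.*

1. *The follower's bits are uniform under $P_1$, so both experts produce $P_1$. Moreover, $\mathrm{TV}(P_0,P_1)=\eta/2$ and $P_0(E_j)=P_1(E_j)$.*
2. *If $\sigma=\pi_0$, then $P_1(E)-Q_1(E)\ge r\eta/10$.*
3. *For every $\sigma$, there is $i\in\{0,1\}$ with $\sum_{j\text{ odd}}|Q_i(E_j)-P_i(E_j)|\ge r\eta/20$.*

The two drivers' departures from fair play nearly cancel in the logs. Replacing one driver destroys the cancellation, and each round then contributes an error of order $\eta$.

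## 4 Transfer to Real Traffic

### 4.1 Why the Replay Imitator Fails

**Theorem 1 (Cost of Replay).** *For all $\gamma$, $k$ and $\varepsilon>0$, there is a world with binary actions such that:*

- *the expert is a policy, and the reward is a function of the recorded state;*
- *some policy $\pi$ has replay loss at most $\varepsilon$ and*

$$J_M(\pi)\le J_E-\psi(\varepsilon)/640 .$$

For such a reward, loss $\varepsilon$ in the real environment would cost at most $\varepsilon$. The amplification is therefore due to replay.

### 4.2 Transfer from an Arbitrary Simulator

Our main result is that no simulator and no confounder can make the order worse.

**Theorem 2 (Transfer).** *Take any world with real environment $M$, any simulator $\hat M$, and any policies $\pi,\pi^*$. Put $\varepsilon=\ell_{\hat M}(\pi)+\ell_M(\pi^*)$. Then*

$$|J_M(\pi)-J_M(\pi^*)|\le\min\{2H\varepsilon,\ 1980\,\Phi(H\varepsilon/k)\}.\tag{3}$$

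The distance between $\hat M$ and $M$ does not appear. By Theorems 1 and 2, the worst-case transfer error is $\Theta(\psi(\varepsilon))$.

This shows when more temporal information helps the discriminator at a given loss. For $k\le\ln(1/(H\varepsilon))$, the error has order $H\varepsilon$, as for cloning. Beyond this threshold, the error falls almost in proportion to $1/k$. At $k=\lfloor H\rfloor$ it is $O(\Phi(\varepsilon))$, whatever the horizon.

**Fleets.** Suppose $N$ drivers are replaced. Driver $i$ has state $S^i_t$ and policy $\pi^i$, and the drivers randomize independently. The remaining humans are part of $M$.

For a team $G\subseteq\{1,\dots,N\}$, write $\pi^G$ for its policies and $\ell^G$ for the loss on windows of its states and actions. Each team may be tested in its own simulator $\hat M_G$.

**Theorem 3 (Fleet Transfer).** *Let $\pi$ and $\pi^*$ be two fleets of policies. Let weights $w_G\ge0$ satisfy $\sum_{G\ni i}w_G\ge1$ for every driver $i$, and put*

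$$\varepsilon=\sum_Gw_G\big(\ell^G_{\hat M_G}(\pi^G)+\ell^G_M(\pi^*)\big).$$

*Then $|J_M(\pi)-J_M(\pi^*)|\le1980\,\Phi(H\varepsilon/k)$.*

For example, suppose the humans themselves follow such policies, and a fleet of imitators has joint loss $\varepsilon$ in self-play. Then replacing *any subset* of the humans changes the return by at most $1980\,\Phi(H\varepsilon/k)$, whatever the size of the fleet. To see this, take the subset as the only team and regard the other imitators as part of its simulator.

**Wasserstein discriminators.** Return to one driver. Fix a metric on state-action pairs, and sum it along windows of equal length. Define $\ell^W$ as in (1), using bounded discriminators that are $1$-Lipschitz on the windows of each length.

**Proposition 2.** *Let $\pi,\pi^*$ be positive, with $\ln(\pi/\pi^*)$ $\kappa$-Lipschitz in $(s,a)$. Put $\varepsilon=\ell^W_{\hat M}(\pi)+\ell^W_M(\pi^*)$. Then*

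$$|J_M(\pi)-J_M(\pi^*)|\le90\sqrt{\kappa H\varepsilon/k}.$$

## 5 Adversarial Imitation Learning without a Simulator

In Example 1, the discriminator blames the policy for a mismatch caused by the traffic. We avoid this with discriminators whose expectation has a known sign in every environment.

For policies $p,p'$ and a scale $0<\lambda\le1/2$, put

$$m=\frac{p+p'}2,\qquad d=\frac{p'-p}{p'+p},\qquad f=\mathrm{clip}(d/\lambda,-1,1),\tag{4}$$

with $d=0$ where $m=0$. Read a window from its first pair to its last. For each pair $(s,a)$, add

$$f(s,a)-\mathbb E_{a'\sim m(\cdot\mid s)}f(s,a')\tag{5}$$

to a running sum. Stop as soon as the sum has absolute value at least $1$, and call the final sum $D^{p,p'}_\lambda$. Note that $D^{p',p}_\lambda=-D^{p,p'}_\lambda$.

Clipping goes back to robust likelihood-ratio tests (Huber 1965). The selection rule below follows the pattern of $\rho$-estimation (Baraud, Birgé, and Sart 2017). The analysis across scales is inspired by the weak-type inequality for martingale transforms (Burkholder 1966). Section 3 adapts the classical double-or-nothing example from that theory.

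**Algorithm 1: Multiscale Adversarial Imitation**

**Input:** a finite class $\Pi$, $n$ independent windows from $\rho_E$ with empirical mean $\hat{\mathbb E}$, and $\delta\in(0,1)$.

1. Put $b=\ln(e|\Pi|/\delta)$ and $\alpha=\sqrt{Hb/(kn)}$. If $\alpha>1/2$, return any policy in $\Pi$.
2. For each integer $j\ge0$ with $\lambda_j=2^j\alpha\le1/2$, put $\mathrm{pen}_j=10(j+2)b/(n\lambda_j)$.
3. Return $\hat\pi\in\arg\min_{p\in\Pi}\ \max_{p'\in\Pi,\,j}\ \big(\hat{\mathbb E}D^{p,p'}_{\lambda_j}-\mathrm{pen}_j\big)$.

**Theorem 4 (Learning from Logs).** *In every world, with probability at least $1-\delta$, the following holds for all $\pi^*\in\Pi$ and all rewards in $[0,1]$. With $\varepsilon=\ell_M(\pi^*)$,*

$$|J_M(\hat\pi)-J_M(\pi^*)|\le C\min\{H(\varepsilon+\alpha),\ \Phi(H\varepsilon/k)+\alpha\}.\tag{6}$$

As $n\to\infty$, the bound tends to $C\psi(\varepsilon)$, and no simulated loss enters. The next theorem shows that no use of the logs does better. This includes replaying them or fitting a reactive simulator to them.

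**Theorem 5 (Optimality).** *For all $\gamma$, $k$ and $\varepsilon>0$, there are two policies and a law of logs with the following property. Take any learner that outputs a strategy from these logs, or from their exact law. There is a world producing these logs in which:*

- *one of the two policies has real loss at most $\varepsilon$ and return exactly $J_E$;*
- *the learner's expected return is at most $J_E-\psi(\varepsilon)/5120$.*

Finally, let $S_t$ be the whole recorded history. The loss then does not depend on $k$. It equals the largest gap to the expert's return over all rewards that are functions of $(S_t,A_t)$.

**Corollary 1.** *Let $S_t$ be the whole recorded history, $k=\lfloor H\rfloor$, and $0<\varepsilon\le1$.*

1. *If $\min_{\pi\in\Pi}\ell_M(\pi)\le\varepsilon$, then with probability at least $1-\delta$,*
$$\ell_M(\hat\pi)\le C\min\{H(\varepsilon+\alpha),\ \varepsilon\ln(e/\varepsilon)+\alpha\},\qquad \alpha\le\sqrt{2\ln(e|\Pi|/\delta)/n}.$$
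2. *For every $n$, there is a class $\Pi$ of two policies such that every learner given $n$ logged trajectories has expected real loss at least $c\,\varepsilon\min\{H,\ln(e/\varepsilon)\}$ in some world with $\min_{\pi\in\Pi}\ell_M(\pi)\le\varepsilon$. The expert in that world uses only recorded information.*

If the real environment is known, minimum-distance estimation gives $3\varepsilon+O(\alpha)$ (Yatracos 1985). In this metric, full knowledge of the environment is therefore worth a factor $\Theta(\min\{H,\ln(e/\varepsilon)\})$ in the worst case.

## 6 Conclusions

We determined the worst-case order of the transfer error of adversarial imitation with bounded window discriminators. In log replay, short windows lose the usual protection against compounding errors. Long windows restore it, up to a necessary logarithm, in any simulator and under any confounding.

The guarantees are informative only if some policy has small real loss. Algorithm 1 enumerates pairs of policies, and we make no claim about its efficiency for large classes. The constants have not been optimized.

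## References

Bar-Yossef, Z.; Jayram, T. S.; Kumar, R.; and Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4).

Baraud, Y.; Birgé, L.; and Sart, M. 2017. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207.

Bhattacharyya, R. P.; Phillips, D. J.; Wulfe, B.; Morton, J.; Kuefler, A.; and Kochenderfer, M. J. 2018. Multi-agent imitation learning for driving simulation. In *IROS*.

Burkholder, D. L. 1966. Martingale transforms. *Annals of Mathematical Statistics*, 37(6).

Foster, D. J.; Block, A.; and Misra, D. 2024. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*.

Ho, J.; and Ermon, S. 2016. Generative adversarial imitation learning. In *NeurIPS*.

Huber, P. J. 1965. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36(6).

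Kearns, M.; and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.

Kuefler, A.; Morton, J.; Wheeler, T.; and Kochenderfer, M. 2017. Imitating driver behavior with generative adversarial networks. In *IEEE Intelligent Vehicles Symposium*.

Kumor, D.; Zhang, J.; and Bareinboim, E. 2021. Sequential causal imitation learning with unobserved confounders. In *NeurIPS*.

Rohatgi, D.; Block, A.; Huang, A.; Krishnamurthy, A.; and Foster, D. J. 2025. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. In *COLT*.

Ross, S.; and Bagnell, D. 2010. Efficient reductions for imitation learning. In *AISTATS*.

Ruan, K.; and Di, X. 2022. Learning human driving behaviors with sequential causal imitation learning. In *AAAI*.

Ruan, K.; Zhang, J.; Di, X.; and Bareinboim, E. 2023. Causal imitation learning via inverse reinforcement learning. In *ICLR*.

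Tagor, E.; Li, M.; and Bareinboim, E. 2026. Scalable causal imitation learning. arXiv:2607.17003.

Xu, T.; Li, Z.; and Yu, Y. 2020. Error bounds of imitating policies and environments. In *NeurIPS*.

Yatracos, Y. G. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2).

Zhang, J.; Kumor, D.; and Bareinboim, E. 2020. Causal imitation learning with unobserved confounders. In *NeurIPS*.

## Appendix

### A From Discriminators to Likelihood Ratios

We treat two fleets $p,p'$. A single driver is the case $N=1$.

A *decision* is a pair (time, driver), and decisions are ordered lexicographically. Under $\mathrm{do}(p)$ in any environment, each action has the law prescribed by $p$, conditionally on the hidden states so far and all earlier actions.

At each decision, use (4) for the driver concerned. Write $\mathbb E_p,\mathbb E_{p'},\mathbb E_m$ for averages over that action, and put

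$$v=\mathbb E_m[fd]/\lambda\ \ge0 .$$

We have $p=m(1-d)$, $p'=m(1+d)$ and $\mathbb E_md=0$. Hence

$$\mathbb E_pf=\mathbb E_mf-\lambda v,\qquad \mathbb E_{p'}f=\mathbb E_mf+\lambda v.\tag{7}$$

Pointwise, $f^2\le fd/\lambda\le d^2/\lambda^2$, $|f-d/\lambda|\le fd/\lambda$ and $|d|\le\lambda+fd$. Also $p\le2m$ and $\mathrm{TV}(p,p')=\mathbb E_m|d|$. Therefore

$$\mathbb E_pf^2\le2v,\qquad|\mathbb E_mf|\le v,\qquad \lambda^2v\le\mathbb E_md^2,\qquad \mathrm{TV}(p,p')\le\lambda+\lambda v.\tag{8}$$

A *view* $B$ is a finite set of decisions. Run the stopping rule of Section 5 through $B$ in order, and call the result $D_B$. A decision is *active* in $B$ if its term is added. This is determined before its action is drawn. Let $V_B$ be the sum of $v$ over the active decisions.

**Lemma 1.** *We have $|D_B|\le3$. In any environment:*

- *under $\mathrm{do}(p')$, $\mathbb ED_B=\lambda\mathbb EV_B$;*
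- *under $\mathrm{do}(p)$, $\mathbb ED_B=-\lambda\mathbb EV_B$ and $\mathbb ED_B^2\le5\mathbb EV_B$.*

*Proof.* Each term has absolute value at most $2$, and is added to a sum of absolute value less than $1$. This gives $|D_B|\le3$. The two expectations follow from (7).

Under $\mathrm{do}(p)$, write $D_B=\Gamma-\lambda V_B$, where $\Gamma$ is the sum of $f-\mathbb E_pf$ over the active decisions. These terms are martingale differences, so $\mathbb E\Gamma^2\le2\mathbb EV_B$ by (8). Moreover,

$$D_B^2=D_B\Gamma-\lambda D_BV_B\le\tfrac12D_B^2+\tfrac12\Gamma^2+3\lambda V_B.$$

Since $\lambda\le1/2$, we get $D_B^2\le\Gamma^2+3V_B$. Take expectations. ∎

Let $L_t$ be the product of the ratios $p'/p$ over all decisions up to time $t$. It is almost surely well defined under $\mathrm{do}(p)$.

**Lemma 2.** *Give finitely many views weights $w_B\ge0$, so that each decision up to time $t$ lies in views of total weight at least $1$. Under $\mathrm{do}(p)$ in any environment,*

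$$\Pr(1-L_t\ge6\lambda)\le20\mu,\qquad\text{where }\mu=\sum_Bw_B\,\mathbb EV_B.$$

*Proof.* Call a decision *watched* if the views whose running sums reached absolute value at least $1$ before it have total weight less than $1/2$. This is determined before its action is drawn. Let $\sum'$ denote summation over the watched decisions up to time $t$.

Each such decision is active in views of total weight at least $1/2$. Thus $\sum'v\le2\sum_Bw_BV_B$, and $\mathbb E\sum'v\le2\mu$. Markov's and Chebyshev's inequalities, with Lemma 1 and (8), give the following bounds.

| Event | Probability at most |
|---|---|
| $\sum_Bw_B\mathbf 1[D_B^2\ge1]\ge1/2$ | $10\mu$ |
| $\sum'f^2\ge1$ | $4\mu$ |
| $\big(\sum'(f-\mathbb E_pf)\big)^2\ge1$ | $4\mu$ |
| $\sum'v\ge1$ | $2\mu$ |

Suppose none of these events occurs. Then every decision up to time $t$ is watched and has $|f|<1$. Hence $d=\lambda f$ and $|d|<1/2$ at all these decisions. By (7) and (8), $\mathbb E_pf\ge-\frac32v$, so $\sum'f\ge-\frac52$.

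For $|d|\le1/2$, the power series of the logarithm gives $\ln\frac{1+d}{1-d}\ge2d-d^2$. Therefore

$$1-L_t\le-\ln L_t\le-2\lambda\sum\nolimits'f+\lambda^2\sum\nolimits'f^2\le5\lambda+\lambda^2<6\lambda.\qquad∎$$

Now run $p$ in the real environment. Let $\tau$ be independent of the trajectory, with $\Pr(\tau\ge t)=\gamma^t$, and put $\Delta=(1-L_\tau)_+$. Let $\mu_G(\lambda)$ be the mean of $V$ under the occupancy measure of the windows of team $G$. For one driver, write $\mu(\lambda)$.

**Lemma 3.** *For every reward in $[0,1]$, $|J_M(p')-J_M(p)|\le\mathbb E\Delta$. For team weights as in Theorem 3,*

$$\Pr(\Delta\ge6\lambda)\le55\,\frac Hk\sum_Gw_G\,\mu_G(\lambda).\tag{9}$$

*For one driver, with $S$ the last state of a window drawn from $\rho_{M,p}$,*

$$\mathbb E\Delta\le H\,\mathbb E\,\mathrm{TV}\big(p(\cdot\mid S),p'(\cdot\mid S)\big)\le H\big(\lambda+e\lambda\mu(\lambda)\big).\tag{10}$$

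*Proof.* The laws of $(X_u,A_u)_{u\le t}$ under $p$ and $p'$ differ only in their action densities. Their total variation distance is thus $\mathbb E(1-L_t)_+$. The return is the mean of $R_\tau$, which proves the first claim.

For (9), condition on $\tau$. Use as views the windows of each team $G$ ending at times $0,\dots,\tau+k-1$, with weights $w_G/k$. Each time $u\le\tau$ lies in $k$ of these windows, so Lemma 2 applies.

The window ending at $t$ is used with probability at most $\gamma^{t-k+1}\le e\gamma^t$, because

$$\gamma^{-(k-1)}\le\big(1+\tfrac1{H-1}\big)^{H-1}\le e.$$

Averaging over $\tau$ gives (9), since $20e<55$.

The first inequality in (10) follows from $(1-\prod y_u)_+\le\sum(1-y_u)_+$ for $y_u\ge0$, together with $\mathbb E_p(1-p'/p)_+=\mathrm{TV}(p,p')$. For the second, the first decision of a window is always active. So $V(Z_{u+k-1})\ge v(S_u)$, which gives $\mu(\lambda)\ge\gamma^{k-1}\mathbb Ev(S)\ge\mathbb Ev(S)/e$. Now apply (8). ∎

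### B Proofs of the Transfer Bounds

Take $p=\pi^*$ and $p'=\pi$.

**Proof of Theorem 3.** Fix a team $G$. Let $\rho$ be its real occupancy measure under $p$, and $\rho'$ its simulated one under $p'$. Let $\varepsilon_G$ be the sum of its two losses, so that $\mathrm{TV}(\rho,\rho')\le\varepsilon_G$. By Lemma 1,

$$\lambda\mu_G(\lambda)\le\mathbb E_{\rho'}D-\mathbb E_\rho D\le6\varepsilon_G.$$

Apply (9) with $\lambda=u/6$. For $0<u\le1$ it gives

$$\Pr(\Delta\ge u)\le1980\,\frac{H\varepsilon}{ku}.$$

Integrating over $u$ yields $\mathbb E\Delta\le1980\,\Phi(H\varepsilon/k)$. ∎

**Proof of Theorem 2.** The second bound in (3) is Theorem 3 with $N=1$. For the first, let $\nu,\nu'$ be the laws of the last state under $\rho,\rho'$. The last pairs have laws $\nu\otimes p$ and $\nu'\otimes p'$. Hence

$$\mathbb E_\nu\mathrm{TV}(p,p')=\mathrm{TV}(\nu\otimes p,\nu\otimes p')\le\mathrm{TV}(\nu\otimes p,\nu'\otimes p')+\mathrm{TV}(\nu',\nu)\le2\varepsilon.$$

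Apply (10). ∎

**Proof of Proposition 2.** The function $d=\tanh(\frac12\ln(p'/p))$ is bounded and $\kappa$-Lipschitz. So is its sum along a window. Since $\mathbb E_{p'}d=\mathbb E_md^2=-\mathbb E_pd$, (8) gives

$$\lambda^2\mu(\lambda)\le\mathbb E_{\rho'}\sum d-\mathbb E_\rho\sum d\le\kappa\varepsilon.$$

By (9), $\Pr(\Delta\ge u)\le y/u^2$ with $y=1980\,\kappa H\varepsilon/k$. Thus $\mathbb E\Delta\le2\sqrt y\le90\sqrt{\kappa H\varepsilon/k}$. ∎

### C Proof of Theorem 4

The claim is trivial if $\alpha>1/2$, so assume otherwise.

**Concentration.** Fix $p,p'\in\Pi$ and $j$. Write $D=D^{p,p'}_{\lambda_j}$ and $\mu_j=\mu(\lambda_j)$. Lemma 1 and the definition of the loss give

$$\mathbb E_{\rho_E}D\le-\lambda_j\mu_j+6\ell_M(p),\qquad \mathbb E_{\rho_E}D^2\le5\mu_j+9\ell_M(p).$$

Put $\theta=\lambda_j/10$. Then $|\theta D|\le1$, so $e^{\theta D}\le1+\theta D+\theta^2D^2$. By Chernoff's bound, except with probability $e^{-(j+2)b}$,

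$$\hat{\mathbb E}D\le\mathbb E_{\rho_E}D+\theta\,\mathbb E_{\rho_E}D^2+\frac{(j+2)b}{\theta n}\le-\tfrac12\lambda_j\mu_j+7\ell_M(p)+\mathrm{pen}_j.\tag{11}$$

The failure probabilities sum to at most $|\Pi|^2e^{-2b}/(1-e^{-1})\le\delta$. Assume from now on that (11) holds for all $p,p',j$.

**Comparison.** Take $p=\pi^*$ and $p'=\hat\pi$. By (11), the objective of Algorithm 1 at $\pi^*$ is at most $7\varepsilon$. The same then holds at $\hat\pi$, so

$$-\hat{\mathbb E}D^{\pi^*,\hat\pi}_{\lambda_j}=\hat{\mathbb E}D^{\hat\pi,\pi^*}_{\lambda_j}\le7\varepsilon+\mathrm{pen}_j.$$

Adding this to (11) gives

$$\lambda_j\mu_j\le28\varepsilon+4\,\mathrm{pen}_j.\tag{12}$$

**Integration.** Put $x=H\varepsilon/k$. Since $\lambda_j^2=4^jHb/(kn)$, (9) and (12) give

$$\Pr(\Delta\ge6\lambda_j)\le C\min\{1,x/\lambda_j\}+C(j+2)4^{-j}.$$

The intervals $[0,6\alpha]$ and $[6\lambda_j,12\lambda_j]$ cover $[0,1]$. Also $\sum_j\lambda_j\min\{1,x/\lambda_j\}\le2\Phi(x)$, by comparison with the integrals over $[\lambda_j/2,\lambda_j]$. Therefore

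$$\mathbb E\Delta\le6\alpha+\sum_j6\lambda_j\Pr(\Delta\ge6\lambda_j)\le C\big(\Phi(x)+\alpha\big).$$

Finally, $\mathrm{pen}_0=20\alpha k/H\le20\alpha$. So (10) and (12) with $j=0$ give $\mathbb E\Delta\le CH(\varepsilon+\alpha)$. Lemma 3 completes the proof. ∎

### D Proofs of the Lower Bounds

**Proof of Proposition 1.** The two altered transcripts differ only in $\xi_0$ and lie in no $E_j$. This proves part 1. Write $u_j=P_0(E_j)=2^{-j-1}$.

Put $h_j=1+\eta2^j$. Under $P_1$, the bits $\xi_0,\dots,\xi_j$ are all ones with probability $2^{-j-1}h_j$. For $j\ge1$, given that all earlier bits are ones, $\xi_j$ therefore equals $1$ with probability $h_j/(2h_{j-1})$, and $0$ with probability $1/(2h_{j-1})$. After such a zero, all bits are fair.

The strategy contributes the same factor to $Q_0$ and $Q_1$ on each transcript. Taking the ratio of the follower's factors gives $Q_1(E_j)=\Lambda_jQ_0(E_j)$, where

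$$\Lambda_j=\frac1{h_0}\cdot\frac{h_1}{h_2}\cdot\frac{h_3}{h_4}\cdots\frac{h_{j-2}}{h_{j-1}}$$

and $\Lambda_1=1/h_0$. Every factor is at most $1$, and $h_{j-1}\le5/4$. Keeping only the last factor gives $1-\Lambda_j\ge\eta2^j/5$. Thus

$$(1-\Lambda_j)u_j\ge\eta/10.\tag{13}$$

For $\sigma=\pi_0$ we have $Q_0=P_0$. Summing (13) over the $r$ odd indices proves part 2. For any $\sigma$,

$$|Q_0(E_j)-u_j|+|Q_1(E_j)-u_j|\ge|Q_1(E_j)-\Lambda_ju_j|+|Q_1(E_j)-u_j|\ge(1-\Lambda_j)u_j.$$

Summing again proves part 3. ∎

**Common construction.** Put

$$x=H\varepsilon/k,\qquad x'=\min\{x,1/4\},\qquad r=\min\{k,\lfloor\log_4(1/x')\rfloor\},\qquad\beta=x'4^r.$$

Then $1\le r\le k$, $\beta\le1$ and $\beta\eta=x'$. We claim that

$$rx'\ge\psi(\varepsilon)/4.\tag{14}$$

If $x\ge1/4$, this holds because $\psi\le1$. If $x<1/4$ and $r=k$, then $rx'=H\varepsilon$. In the remaining case, $\ln(e/x)\le1+(r+1)\ln4\le4r$. We will also use $\gamma^{2H}\ge1/16$, which holds because $H\ge2$.

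The initial state shows a coin $I$ with $\Pr(I=1)=\beta$. For $t<r$, put $A_t=\xi_{2t}$ and $Y_{t+1}=\xi_{2t+1}$. If $I=1$, the negotiation of Section 3 is played. If $I=0$, the follower, the expert, $\pi_0$ and $\pi_1$ all use fair coins. From time $r$ on, the expert and both policies play fair coins.

For $t\le r$, the state consists of $t$, $I$ and the transcript so far. For $t>r$, it is $(t,Y_t)$. These states obey fixed kinematics, as replay requires.

**Proof of Theorem 1.** Use the reaction world, whose expert is $\pi_1$. For $r<t<r+k$, put $Y_t=0$. For $t\ge r+k$, put $Y_t=R_t=I\mathbf 1_E$. Earlier rewards are zero.

Run $\pi_0$ in replay. Given $I$, the logged bits of the follower are uniform, so the simulated transcript has law $P_0$.

- A window ending before time $r+k$ is a function of $I$, the transcript and independent fair actions. Its law is within $\beta\eta/2$ of the logged law.
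- Every later window contains only times, replayed values $Y_u$ and independent fair actions. It has exactly the logged law.

The replay loss is thus at most $(r+k)x'/(2H)\le\varepsilon$.

In the real environment, Proposition 1 and (14) give

$$J_E-J_M(\pi_0)\ge\gamma^{r+k}\beta\,\frac{r\eta}{10}\ge\frac{rx'}{160}\ge\frac{\psi(\varepsilon)}{640}.\qquad∎$$

**Proof of Theorem 5.** Put $Y_t=0$ for all $t>r$. In the anticipation world, the expert also sees a hidden fair coin $U$ and plays $A_r=U$. The two worlds have the same logs.

Averaging over the learner's data and randomness therefore gives one strategy $\sigma$, the same in both worlds and for every reward. Let $Q_0,Q_1$ be its transcript laws given $I=1$. By Proposition 1, there are $i\in\{0,1\}$ and a set $\Omega$ of transcripts with

$$P_i(\Omega)-Q_i(\Omega)\ge r\eta/40.$$

We pay a latent reward at every time $t\ge r+1$, and nothing earlier.

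If $i=1$, use the reaction world with reward $I\mathbf 1_\Omega$. The policy $\pi_1$ has loss $0$ and return $J_E$. The learner loses at least $\gamma^{r+1}rx'/40$.

If $i=0$, use the anticipation world. Pay $I\mathbf 1_\Omega$ when $A_r\ne U$, and $I\,P_0(\Omega)$ when $A_r=U$. Every strategy matches $U$ with probability $1/2$, independently of $I$ and the transcript. Hence

$$J_M(\pi_0)=J_E=\gamma^{r+1}\beta P_0(\Omega),\qquad J_M(\sigma)=\gamma^{r+1}\beta\,\frac{P_0(\Omega)+Q_0(\Omega)}2 .$$

The real loss of $\pi_0$ is at most $\varepsilon$, by the window count in the proof of Theorem 1. The learner loses at least $\gamma^{r+1}rx'/80$.

In both cases, (14) bounds the learner's shortfall below by $\psi(\varepsilon)/5120$. ∎

**Proof of Corollary 1.** We have $1\le H/k\le2$ and $\Phi(2\varepsilon)\le2\Phi(\varepsilon)$. Part 1 follows by taking the supremum in Theorem 4 over rewards that are functions of $(S_t,A_t)$, and applying the triangle inequality.

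For part 2, use the common construction with $Y_t=0$ for $t>r$, but let the state keep the whole history. Add to $S_0$ an independent label $\omega$, uniform on $K$ values, where $2^r$ divides $K$. Take $\Pi=\{\pi_0,\pi_1\}$, both ignoring the label. The reaction world also ignores it, and there $\pi_1$ has loss $0$.

Call a map $g$ from labels to $\{0,1\}^r$ *balanced* if it takes all values equally often. For balanced $g$, let $M_g$ be the anticipation world in which the follower plays $g(\omega)$. Its expert uses only the recorded history, because that history contains $\omega$. By balance, the logged transcript given $I=1$ has law $P_1$, and

$$\ell_{M_g}(\pi_0)\le\beta\,\mathrm{TV}(P_0,P_1)=x'/2\le\varepsilon.$$

Choose $g$ uniformly among balanced maps. Consider the $n+1$ pairs $(\omega,g(\omega))$ from the $n$ logs and one test drive. As $K\to\infty$, their total variation distance from independent uniform pairs tends to $0$. Indeed, the labels are distinct with probability tending to $1$. Their values are then drawn without replacement from a balanced population of size $K$.

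With independent uniform pairs, the logs have exactly their law in the reaction world, and the test follower plays independent fair bits. Let $\sigma$ be the learner's averaged strategy in the reaction world. Given $I=1$, the test transcript has law $Q_1$ there. In $M_g$, averaged over $g$ and the data, its law is within $o(1)$ of $Q_0$.

Every state from time $r$ on contains $I$ and the transcript. By convexity of total variation and parts 1 and 3 of Proposition 1, the learner's expected loss is at least $\gamma^rrx'/40-o(1)$, either in the reaction world or on average over $g$. The $o(1)$ term does not depend on the learner. Take $K$ large, fix a suitable $g$ if needed, and apply (14) with $\psi(\varepsilon)\ge\varepsilon\min\{H,\ln(e/\varepsilon)\}$. ∎
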